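\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Li}{\mathcal{L}^{-1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

\title{Dynamic Ranking at Every Dynamic Range:\\ A Minimax Optimal Two-Window Rank Centrality Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

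\begin{document}
\maketitle

\begin{abstract}
In the dynamic Bradley--Terry--Luce (BTL) model, $n$ items are compared along a sequence of Erd\H{o}s--R\'enyi graphs, and the winning probabilities are $M$-Lipschitz in time. Karl\'e and Tyagi showed that Rank Centrality, run on a time window, estimates the strengths at a given time with relative $\ell_2$ error $O(b^{25/6}(nM/N)^{1/3})$. Here $N$ is essentially the expected number of comparisons per item, and the dynamic range $b$ is the largest ratio of two strengths.

We determine the minimax $\ell_2$ and $\ell_\infty$ errors in this model up to absolute constants, for all $n$, $M$ and $b\ge2$, once the number of time points exceeds an explicit threshold. With $B=\min\{b,n\}$, the $\ell_2$ error is $\sqrt{B/N}+(M\Phi/N)^{1/3}$, where $\Phi=B+\min\{B^2,B^4/n\}$. The rate thus changes its form at $b=n^{1/3}$, $n^{1/2}$ and $n$. It is attained by combining two runs of Rank Centrality: a wide window compares items of similar strength, and a narrow window weighs groups of such items against each other. We also find the sharp error of the original one-window method, and prove that every method which pools the data of one window loses a factor that can be as large as $n^{1/9}$.
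\end{abstract}

\section{Introduction}\label{sec:intro}
Players, products and algorithms are often rated from the results of head-to-head contests. Their quality drifts, so that old results gradually lose their relevance. Their quality is also uneven, and a few leaders may be far stronger than the rest of the field. This paper studies how these two features interact.

\paragraph{Static BTL model.} In the BTL model \cite{BT,Luce}, item $i$ has a strength $w_i^*>0$ and loses to item $j$ with probability $w_j^*/(w_i^*+w_j^*)$. Rank Centrality \cite{NOS} estimates $\pi^*=w^*/\norm{w^*}_1$ by the stationary distribution of a random walk that moves from losers to winners. Suppose that each edge of a graph $\mathcal G(n,p)$ with $np\gtrsim\log n$ carries $L$ comparisons, and that the \emph{dynamic range} $b=\max_{i,j}w^*_i/w^*_j$ is bounded. Then the relative $\ell_2$ and $\ell_\infty$ errors have the optimal orders $\sqrt{1/(npL)}$ and $\sqrt{\log n/(npL)}$ \cite{CFMW}.

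\paragraph{Dynamic BTL model.} Bong et al.\ \cite{Bong} and Karl\'e and Tyagi \cite{KT} let the winning probabilities be $M$-Lipschitz functions on $[0,1]$. In \cite{KT}, a new random graph is drawn at each of $T+1$ equally spaced times, and Rank Centrality is applied to averages over a window around the target time. Put $N=npLT$. After optimizing the window, the error bounds of \cite{KT} are of order
\begin{equation}\label{eq:old}
b^{25/6}\Big(\frac{nM}{N}\Big)^{1/3}\ \text{ in }\ell_2,\qquad\text{and at least}\qquad b^{13/6}\Big(\frac{nM\log n}{N}\Big)^{1/3}\ \text{ in }\ell_\infty .
\end{equation}
Tian et al.\ \cite{Tian} later obtained a bias term that does not grow with $n$, for smoother strengths, bounded $b$, and many comparisons of every pair. To our knowledge, the dependence of the optimal error on $b$ has remained unknown, as has the optimality of local averaging when $b$ is large.

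\paragraph{Our contributions.} We keep the model and the loss functions of \cite{KT}, and write $B=\min\{b,n\}$.
\begin{itemize}
\item We find the minimax rates (Theorem \ref{thm:minimax}). For $T$ above an explicit threshold, the optimal relative $\ell_2$ error is, up to absolute constants,
\[
\sqrt{\frac BN}+\Big(\frac{M\Phi}{N}\Big)^{1/3},\qquad
\Phi\asymp\begin{cases} b,& 2\le b\le n^{1/3},\\ b^4/n,& n^{1/3}\le b\le n^{1/2},\\ b^2,& n^{1/2}\le b\le n,\\ n^2,& n\le b\le\infty,\end{cases}
\]
and the optimal relative $\ell_\infty$ error is
\[
\sqrt{\frac{B\log(en/B)}N}+\Big(\frac{MB(B+\log n)}{N}\Big)^{1/3}.
\]
\item We attain these rates by a new spectral method with two windows (Algorithm \ref{alg}, Theorem \ref{thm:two}). It requires two stationary distributions to be computed.
\item We sharpen the $\ell_2$ and $\ell_\infty$ theorems of \cite{KT} for their own estimator, under weaker hypotheses (Theorem \ref{thm:one}). No estimator that pools a single window can beat the new bounds (Proposition \ref{prop:single}), so all such estimators are suboptimal in a wide range of $b$.
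\end{itemize}

\paragraph{Outline of the paper.} Section \ref{sec:setup} defines the model and the estimators, and Section \ref{sec:results} states the results. Upper bounds are derived in Section \ref{sec:upper} and lower bounds in Section \ref{sec:lower}. Section \ref{sec:disc} covers related work and open questions. The appendices list the standard tools we use and prove the auxiliary results.

\section{Problem setup and algorithm}\label{sec:setup}
\paragraph{Notation.} Throughout, $n\ge2$ and $q\in\{2,\infty\}$. For $v\in\R^n$ and $I\subset[n]$, we write $v(I)=\sum_{i\in I}v_i$, and $v_I$ for the restriction of $v$ to $I$. The standard basis vectors are $\be_i$. For a matrix, $\norm{\cdot}_2$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms. For a random variable, $\norm X_{L^m}=(\E|X|^m)^{1/m}$. The constants $c,C>0$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute. In particular they never depend on $b$ or $M$.

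\subsection{The dynamic BTL model}
At time $s\in[0,1]$ the items have strengths $w^*_{s,1},\dots,w^*_{s,n}>0$. Set
\[
\pi^*(s)=\frac{w_s^*}{\norm{w_s^*}_1},\qquad y^*_{ij}(s)=\frac{w^*_{s,j}}{w^*_{s,i}+w^*_{s,j}},\qquad b(s)=\max_{i,j}\frac{w^*_{s,i}}{w^*_{s,j}} .
\]
For $s$ in the grid $\cT=\{0,1/T,\dots,1\}$ we observe independent graphs $G_s\sim\mathcal G(n,p(s))$. Each edge $\{i,j\}$ of $G_s$ carries $L$ comparisons, each won by $j$ with probability $y^*_{ij}(s)$. Given the graphs, all comparisons are independent. The fraction won by $j$ is denoted by $y_{ij}(s)=1-y_{ji}(s)$. The smoothness assumption of \cite{Bong,KT} is always in force.

\begin{assumption}\label{as}
For some $M\ge0$, we have $|y^*_{ij}(s)-y^*_{ij}(s')|\le M|s-s'|$ for all $i,j\in[n]$ and $s,s'\in[0,1]$.
\end{assumption}

We fix a target time $t\in[0,1]$ and measure the quality of an estimate $\pi$ by
\[
\err_q(\pi)=\norm{\pi-\pi^*(t)}_q\,/\,\norm{\pi^*(t)}_q .
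\]

\subsection{Spectral ranking with one or two windows}
To an array $Q=(Q_{ij})_{i\ne j}$ we associate the linear map
\[
(\cL[Q]v)_i=\sum_{j\ne i}(v_iQ_{ij}-v_jQ_{ji}),\qquad v\in\R^n .
\]
If $Q\ge0$, a probability vector $\pi$ with $\cL[Q]\pi=0$ is called \emph{stationary} for $Q$. It is a stationary distribution of any Markov chain whose off-diagonal transition probabilities are proportional to $Q$. Hence it always exists, and rescaling $Q$ does not affect it. If there are several, we pick one by any fixed rule.

A \emph{window} is a nonempty deterministic set $W\subset\cT$, for instance $\cN_\delta(t)=\{s\in\cT:|s-t|\le\delta/T\}$. Let $n_{ij}$ be the number of $s\in W$ for which $\{i,j\}$ is an edge of $G_s$, and let $Z_{ij}$ be the sum of $y_{ij}(s)$ over these $s$. We call $(n_{ij},Z_{ij})_{i\neq j}$ the \emph{pooled data} of $W$. They define two estimators.
\begin{itemize}
\item $\widehat\pi^{\rm DRC}_W$ is stationary for $(Z_{ij}/n_{ij})$, with $0/0=0$. This is the Dynamic Rank Centrality of \cite{KT}.
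\item $\widehat\pi_W$ is stationary for $(Z_{ij})$. This is the count-weighted form of Rank Centrality, see e.g.\ \cite{YM}.
\end{itemize}

\paragraph{Why two windows?} Assumption \ref{as} constrains probabilities, not strengths. The ratio of two comparable strengths changes at relative speed $O(M)$. An item that is $b$ times stronger than another loses to it with probability about $1/b$, so their ratio can change at relative speed $bM$. Strong items can therefore move quickly against the field, but only if they move together. A joint motion must be measured on a short window, where its noise can be averaged over the whole group. Individual motions are slow and can be measured on a long window.

\begin{algorithm}[h]
\caption{Two-Window Rank Centrality}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} disjoint windows $W_1$ (narrow) and $W_2$ (wide), and their pooled data.
\State Compute $\widehat\pi_{W_1}$ and $v=n\widehat\pi_{W_2}$.
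\State Form the tiers $I_0=\{i:v_i\le1\}$ and $I_l=\{i:2^{l-1}<v_i\le2^l\}$ for $l\ge1$.
\State Set $\check\pi_i=(\widehat\pi_{W_1})_i$ for $i\in I_0$, and $\check\pi_i=\widehat\pi_{W_1}(I_l)\,v_i/v(I_l)$ for $i\in I_l$, $l\ge1$.
\State {\bf Output:} the probability vector $\check\pi$.
\end{algorithmic}
\end{algorithm}

\paragraph{Additional definitions.} Our upper bounds do not involve the smallest strength. They depend on
\[
\kappa=n\norm{\pi^*(t)}_\infty\in[1,\min\{b(t),n\}],\qquad k_q=\norm{\pi^*(t)}_q^2/\norm{\pi^*(t)}_\infty^2 .
\]
Thus $\kappa$ is the ratio of the largest strength to the \emph{average} strength. We have $k_\infty=1$, while $k_2\ge\max\{1,n/\kappa^2\}$ is an effective number of leaders. Given a confidence parameter $x\ge1$, put
\[
\lambda_2=1+x/k_2,\qquad\lambda_\infty=x+\log(n/\kappa),\qquad\Lambda=x+\log n .
\]
Note that $x/k_q\le\lambda_q$ and $\lambda_2\le2\lambda_\infty\le2\Lambda$. The degree and the drift of a window are
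\[
d_W=n\sum_{s\in W}p(s),\qquad\beta_W=M\max_{s\in W}|s-t| .
\]

\section{Main results}\label{sec:results}
\subsection{Error bounds for one window}
\begin{theorem}\label{thm:one}
There are constants $c,C>0$ such that the following holds for all $x\ge1$. Suppose that either
\begin{enumerate}[(a)]
\item $\widehat\pi=\widehat\pi_W$ and $\kappa^{3/2}\big(\beta_W+\sqrt{\Lambda/d_W}\big)\le c$, or
\item $\widehat\pi=\widehat\pi_W^{\rm DRC}$, $d_W\ge Cn\Lambda$ and $\kappa^{3/2}\big(\beta_W+\sqrt{\Lambda/(Ld_W)}\big)\le c$.
\end{enumerate}
Then, with probability at least $1-e^{-x}$, the stationary vector is unique and
\[
\err_q(\widehat\pi)\lesssim\kappa\beta_W+\sqrt{\frac{\kappa\lambda_q}{Ld_W}},\qquad q\in\{2,\infty\}.
\]
\end{theorem}

To compare this with \cite[Theorems 2 and 3]{KT}, take $W=\cN_\delta(t)$ and $x=10\log n$.
\begin{enumerate}
\item Up to absolute constants, the hypotheses of those theorems imply (b).
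\item Their bias terms are $nb^{7/2}M\delta/T$ in $\ell_2$ and $nb^{9/2}M\delta/T$ in $\ell_\infty$. Both become $\kappa M\delta/T$.
\item In $\ell_2$, the coefficient of $(Ld_W)^{-1/2}$ drops from $b^{9/2}$ to $O\big(\sqrt{\kappa+\kappa^3\log n/n}\big)$, and to $O(\sqrt\kappa)$ at a fixed confidence level. In $\ell_\infty$ it drops from at least $b\sqrt{\log n}+b^{11/2}$ to $O(\sqrt{\kappa\log n})$.
\item For bounded $\kappa$, part (a) only needs $d_W\gtrsim\log n$, which is the order of the connectivity threshold of the union graph. The ratio $b(t)$ may be arbitrarily large.
\end{enumerate}

\subsection{Error bounds for two windows}
\begin{theorem}\label{thm:two}
There is a constant $c>0$ such that the following holds for all $x\ge1$. Let $W_1,W_2$ be disjoint windows with
\begin{equation}\label{eq:condtwo}
\kappa^{5/2}\big(\beta_{W_j}+\sqrt{\Lambda/d_{W_j}}\big)\le c,\qquad j=1,2 .
\end{equation}
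Then, with probability at least $1-e^{-x}$, the output of Algorithm \ref{alg} satisfies
\[
\err_q(\check\pi)\lesssim\Bigg(\kappa\beta_{W_1}+\sqrt{\frac{\lambda_q+\kappa x/k_q}{Ld_{W_1}}}\Bigg)+\Bigg(\beta_{W_2}+\sqrt{\frac{\kappa\lambda_q}{Ld_{W_2}}}\Bigg),\qquad q\in\{2,\infty\}.
\]
\end{theorem}

Each bracket improves one term of Theorem \ref{thm:one}. For the narrow window, the product $\kappa\lambda_q$ is replaced by $\lambda_q+\kappa x/k_q$. For the wide window, the bias no longer contains $\kappa$.

\subsection{Minimax rates}
From now on in this section, $p(s)\equiv p>0$ and $N=npLT$. For $b\in[2,\infty]$, let $\cW(M,b)$ be the set of strength trajectories that satisfy Assumption \ref{as} and $\sup_sb(s)\le b$. Put $B=\min\{b,n\}$ and
\[
\mu_2=1,\qquad\Gamma_2=\min\{B,B^3/n\},\qquad\mu_\infty=\log(en/B),\qquad\Gamma_\infty=B .
\]
The rate and the window sizes are
\[
\cR_q=\sqrt{\frac{B\mu_q}N}+\Big(\frac{MB(\mu_q+\Gamma_q)}N\Big)^{1/3},
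\]
\[
\delta_1=\frac T8\min\Big\{1,\Big(\frac{\mu_q+\Gamma_q}{B^2M^2N}\Big)^{1/3}\Big\},\qquad
\delta_2=\frac T2\min\Big\{1,\Big(\frac{B\mu_q}{M^2N}\Big)^{1/3}\Big\},
\]
where both minima equal $1$ if $M=0$.

\begin{theorem}\label{thm:minimax}
There are constants $c,C>0$ such that the following holds for all $M\ge0$, $b\in[2,\infty]$, $t\in[0,1]$ and $q\in\{2,\infty\}$.
\begin{enumerate}[(a)]
\item Suppose that
\begin{equation}\label{eq:large}
\delta_1\ge1,\qquad np\delta_1\ge CB^5\log n,\qquad B^{5/2}M\delta_2/T\le c .
\end{equation}
Run Algorithm \ref{alg} with $W_1=\cN_{\delta_1}(t)$ and $W_2=\cN_{\delta_2}(t)\setminus W_1$. For every trajectory in $\cW(M,b)$, we have $\err_q(\check\pi)\lesssim\cR_q$ with probability at least $0.95$. Moreover $\cR_q\lesssim1$.
\item Suppose that $\delta_1\ge1$. For every estimator $\widehat\pi$ there is a trajectory in $\cW(M,b)$ under which $\err_q(\widehat\pi)\gtrsim\min\{1,\cR_q\}$ with probability at least $1/4$.
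\end{enumerate}
\end{theorem}

Hence $\cR_q$ is the minimax rate under \eqref{eq:large}. Whatever the other parameters are, this condition holds for all large $T$. The next result shows that the second window is not an artifact of the analysis.

\begin{proposition}\label{prop:single}
Let $W$ consist of at least two consecutive grid points, and let $\widehat\pi$ be any function of the pooled data of $W$. There is a trajectory in $\cW(M,b)$ under which, with probability at least $1/4$,
\[
\err_q(\widehat\pi)\gtrsim\min\Big\{1,\frac{BM|W|}T+\sqrt{\frac{B\mu_q}{Ld_W}}\Big\}\ge\min\Big\{1,\Big(\frac{MB^2\mu_q}N\Big)^{1/3}\Big\}.
\]
\end{proposition}

This has two consequences.
\begin{enumerate}
\item For $W=\cN_\delta(t)$ and a fixed confidence level, both terms of Theorem \ref{thm:one} are sharp over $\cW(M,b)$.
\item Let $M>0$ and let $T$ be large. Any method that pools one window, including the maximum likelihood estimator on that window, misses the minimax $\ell_2$ rate by a factor of order at least $\min\{B,1+n/B^2\}^{1/3}$. This is $n^{1/9}$ at $b=n^{1/3}$. In $\ell_\infty$ the factor is $\min\{B,\log(en/B)\}^{1/3}$.
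\end{enumerate}

\begin{example}
Let $L=1$, $M\asymp1$, $p\asymp1/n$ and $2\le b\le n^{1/3}$. Then \eqref{eq:large} holds once $T\ge C b^{17/2}\log^{3/2}n$, and the $\ell_2$ error is $O((b/T)^{1/3})$. For $b\asymp1$, the bounds of \cite[Example 1]{KT} are no smaller than $(n/T)^{1/3}$ and require $T\gtrsim n\log^{5/2}n$.
\end{example}

\section{Analysis of the spectral estimators}\label{sec:upper}
All upper bounds follow from one first-order expansion of the stationary vector. The lemmas and the proposition of this section are proved in Appendix \ref{app:proofs}.

\paragraph{A common setting.} Fix a window $W$ and write $\beta=\beta_W$. Consider finitely many \emph{trials} $\alpha$. Each is attached to a pair $i<j$, written $\alpha\in ij$, and to a time $s_\alpha\in W$. It consists of a Bernoulli$(p_\alpha)$ variable $A_\alpha$ and an average $Y_\alpha$ of $\ell$ Bernoulli$(y^*_{ij}(s_\alpha))$ variables. All these Bernoulli variables are independent. Set
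\[
\widehat Q_{ij}=\sum_{\alpha\in ij}g_\alpha A_\alpha Y_\alpha,\qquad\widehat Q_{ji}=\sum_{\alpha\in ij}g_\alpha A_\alpha(1-Y_\alpha),
\]
where the deterministic weights satisfy, for some $D>0$,
\begin{equation}\label{eq:weights}
0\le g_\alpha\le1/D,\qquad\sum_{\alpha\in ij}g_\alpha p_\alpha=1/n\quad\text{for all }i<j .
\end{equation}
The estimator $\widehat\pi_W$ corresponds to the \emph{count-weighted case}: there is one trial for each pair and each $s\in W$, with $p_\alpha=p(s)$, $g_\alpha=1/d_W$, $D=d_W$ and $\ell=L$. In general, put
\[
\eps=\sqrt{\Lambda/D},\qquad\theta=\kappa^{3/2}(\beta+\eps),\qquad\sigma=\frac{\ell^{-1/2}+\kappa\beta}{\sqrt D},\qquad\eta_q=\kappa\beta+\sigma\sqrt{\kappa\lambda_q}.
\]
We assume that $\theta$ is below a sufficiently small absolute constant. Then
\begin{equation}\label{eq:sigma}
\sigma\sqrt z\le\sqrt{z/(\ell D)}+\beta\qquad\text{for }0\le z\le3\kappa\Lambda .
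\end{equation}

\paragraph{The population operator.} Let $u(s)=n\pi^*(s)$, $u=u(t)$ and $y_{ij}=u_j/(u_i+u_j)$, including $y_{ii}=1/2$. Thus $\norm u_1=n$, $\norm u_\infty=\kappa$, $\norm u_q=\kappa\sqrt{k_q}$ and $\norm u_2^2\le n\kappa$. Write
\[
\cL[\widehat Q]=\cL+\Delta+E,\qquad\cL=\cL[(y_{ij}/n)],\qquad E=\cL[\widehat Q-\E\widehat Q].
\]
These maps take values in $H=\{v:\sum_iv_i=0\}$, and $\cL u=0$. Since $|\E\widehat Q_{ij}-y_{ij}/n|\le\beta/n$, we have
\begin{equation}\label{eq:Delta}
|(\Delta v)_i|\le\beta\big(|v_i|+\norm v_1/n\big).
\end{equation}
In particular, $\Delta$ has operator norm at most $2\beta$ on $\ell_1$, $\ell_2$ and $\ell_\infty$. A spectral gap estimate is too coarse for our purposes. We use instead an entrywise bound on the inverse of $\cL$, in terms of the holding times
\[
\rho_i=\Big(\frac1n\sum_{j=1}^ny_{ij}\Big)^{-1}.
\]

\begin{lemma}\label{lem:inv}
We have $\norm\rho_\infty\le2\kappa$ and $\norm\rho_2\le3\norm u_2$. The map $\cL:H\to H$ has an inverse $\Li$, and for $f\in H$,
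\[
\norm{\Li f}_1\le2\kappa\norm f_1,\qquad|(\Li f)_i|\le\rho_i\Big(|f_i|+\frac{2\kappa}n\norm f_1\Big),\qquad\norm{\Li f}_2\le8\kappa^{3/2}\norm f_2 .
\]
\end{lemma}

The first-order bias is $h=-\Li\Delta u$. In the count-weighted case, $u+h$ is close to the time average
\[
\tilde u=\sum_{s\in W}\frac{np(s)}{d_W}\,u(s).
\]

\begin{lemma}\label{lem:bias}
We have $|h_i|\le6\kappa\beta\rho_i$. In the count-weighted case, we also have $\norm{\tilde u-u}_\infty\le24\kappa^2\beta$ and $|u_i+h_i-\tilde u_i|\le44\kappa^2\beta^2\rho_i$.
\end{lemma}

\paragraph{The noise.} Let $r=Eu$ and $\zeta_i=\rho_ir_i$. Let $E^{(i)}$ be the part of $E$ contributed by the trials that involve item $i$. Call a partition $I_0,I_1,\dots$ of $[n]$ \emph{admissible} if $u_i\le2^{l+1}$ for $i\in I_l$, and $I_l=\emptyset$ whenever $2^l>4\kappa$. Its averaging operator $\Pi$ keeps the coordinates in $I_0$, and replaces the coordinates in each nonempty $I_l$, $l\ge1$, by their mean. It is a contraction in $\ell_2$ and in $\ell_\infty$.

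\begin{lemma}\label{lem:noise}
With probability at least $1-e^{-x}/20$, the following hold for $q\in\{2,\infty\}$:
\begin{enumerate}[(i)]
\item $\max_i\norm{E^{(i)}u}_2\lesssim\sigma\sqrt{\kappa\lambda_\infty}$;
\item $\norm\zeta_q\lesssim\sigma\sqrt{\kappa\lambda_q}\,\norm u_q$;
\item $\norm{\Li r-\zeta}_2\lesssim\sigma\sqrt{\kappa^3x}=\sigma\sqrt{\kappa x/k_q}\,\norm u_q$.
\end{enumerate}
For each fixed admissible partition, with probability at least $1-e^{-x}/20$,
\begin{enumerate}[(i)]\setcounter{enumi}{3}
\item $\norm{\Pi\zeta}_q\lesssim\sigma\sqrt{\lambda_q+\kappa x/k_q}\,\norm u_q$ for $q\in\{2,\infty\}$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:exp}
With probability at least $1-e^{-x}/10$, bound (ii) of Lemma \ref{lem:noise} holds, $\widehat Q$ has a unique stationary vector $\widehat u/n$, and for $q\in\{2,\infty\}$,
\[
\widehat u=u+h-\zeta+R,\qquad\norm R_q\lesssim\big(\sigma\sqrt{\kappa x/k_q}+\theta\eta_q\big)\norm u_q,\qquad\norm{\widehat u-u}_q\lesssim\eta_q\norm u_q .
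\]
\end{proposition}

\subsection{Proof of Theorem \ref{thm:one}}
Part (a) is Proposition \ref{prop:exp} in the count-weighted case, combined with \eqref{eq:sigma}.

For (b), each $n_{ij}$ is a sum of independent Bernoulli variables with mean $d_W/n\ge C\Lambda$. By (T1) of Appendix \ref{app:tools} and a union bound, all $n_{ij}$ are at least $d_W/(2n)$ with probability at least $1-e^{-x}/2$. Condition on graphs with this property. Treat each single comparison as a trial, with $p_\alpha=\ell=1$ and $g_\alpha=1/(nLn_{ij})$. Then \eqref{eq:weights} holds with $D=Ld_W/2$, and $\widehat Q_{ij}=Z_{ij}/(n\,n_{ij})$. Proposition \ref{prop:exp} and \eqref{eq:sigma} give the claim. \qed

\subsection{Proof of Theorem \ref{thm:two}}
Write $\beta_j=\beta_{W_j}$ and $d_j=d_{W_j}$. Condition \eqref{eq:condtwo} says that $\kappa\theta\le c$ for both windows. So for each of them,
\begin{equation}\label{eq:rem}
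\theta\eta_q\le\beta+\sigma\sqrt{\lambda_q},\qquad\kappa^2\beta\le c,\qquad\kappa\eta_\infty\lesssim\kappa^2\beta+\kappa^{3/2}\eps\le c .
\end{equation}

\emph{Step 1: the wide window.} Let $v=n\widehat\pi_{W_2}$, let $\tilde u$ be the time average over $W_2$, and put $f=v-\tilde u$. We work on the event of Proposition \ref{prop:exp} for $W_2$. Since $f=(u+h-\tilde u)-\zeta+R$, Lemmas \ref{lem:inv} and \ref{lem:bias}, \eqref{eq:rem} and \eqref{eq:sigma} give
\begin{equation}\label{eq:wide}
\norm f_q\lesssim\Big(\beta_2+\sqrt{\kappa\lambda_q/(Ld_2)}\Big)\norm u_q .
\end{equation}
Also $\norm{v-u}_\infty\lesssim\kappa\eta_\infty$ and $\norm{\tilde u-u}_\infty\le24\kappa^2\beta_2$. Both are at most $1/4$ if $c$ is small. Therefore the tiers form an admissible partition, and
\begin{equation}\label{eq:tier}
u_i,\ \tilde u_i,\ v_i\in[2^{l-2},2^{l+1}]\qquad\text{for }i\in I_l,\ l\ge1 .
\end{equation}

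\emph{Step 2: shares within a tier move slowly.} Let $I=I_l$ with $l\ge1$, and let $i,j\in I$. By \eqref{eq:tier}, $y_{ij}\in[1/9,8/9]$. We have $u_j(s)/u_i(s)=y^*_{ij}(s)/(1-y^*_{ij}(s))$, and $|y^*_{ij}(s)-y_{ij}|\le\beta_2\le1/18$ for $s\in W_2$. Hence
\[
u_i(s)\,u_j=(1+O(\beta_2))\,u_j(s)\,u_i\qquad(s\in W_2).
\]
Summing over $j\in I$ and averaging over $s$ yields
\begin{equation}\label{eq:share}
\Big|\frac{\tilde u_i\,u(I)}{\tilde u(I)}-u_i\Big|\lesssim\beta_2u_i .
\end{equation}

\emph{Step 3: the narrow window.} Let $v'=n\widehat\pi_{W_1}$. The windows are disjoint, so the tiers are independent of the data in $W_1$. Conditionally on the data in $W_2$, we may thus apply Proposition \ref{prop:exp} and Lemma \ref{lem:noise}(iv) to $W_1$. With $h,\zeta,R$ now referring to $W_1$, and using Lemmas \ref{lem:inv} and \ref{lem:bias}, \eqref{eq:rem} and \eqref{eq:sigma} again,
\begin{equation}\label{eq:narrow}
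\norm{\Pi(v'-u)}_q\le\norm h_q+\norm{\Pi\zeta}_q+\norm R_q\lesssim\Bigg(\kappa\beta_1+\sqrt{\frac{\lambda_q+\kappa x/k_q}{Ld_1}}\Bigg)\norm u_q .
\end{equation}

\emph{Step 4: conclusion.} For $i\in I=I_l$ with $l\ge1$, we have the identity
\[
n\check\pi_i-u_i=\frac{v_i}{v(I)}\big(v'(I)-u(I)\big)+\frac{u(I)}{v(I)}\Big(f_i-\frac{\tilde u_i}{\tilde u(I)}f(I)\Big)+\Big(\frac{\tilde u_i\,u(I)}{\tilde u(I)}-u_i\Big).
\]
By \eqref{eq:tier} and \eqref{eq:share},
\[
|n\check\pi_i-u_i|\lesssim|(\Pi(v'-u))_i|+|f_i|+|(\Pi f)_i|+\beta_2u_i .
\]
This also holds for $i\in I_0$, where $n\check\pi_i-u_i=(\Pi(v'-u))_i$. Take $\ell_q$ norms and insert \eqref{eq:wide} and \eqref{eq:narrow}. The total failure probability is at most $e^{-x}/4$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}(a)}
We have $\mu_q+\Gamma_q\le2B\mu_q$ and $B\ge2$, so $4\le4\delta_1\le\delta_2\le T/2$. One of the intervals $[t-\delta_2/T,t]$ and $[t,t+\delta_2/T]$ lies in $[0,1]$. Thus $|W_1|\ge\lfloor\delta_1\rfloor\ge\delta_1/2$ and $|W_2|\ge\lfloor\delta_2-\delta_1\rfloor\ge\delta_2/2$. It follows that $d_{W_j}\ge np\delta_j/2$ and $\beta_{W_j}\le M\delta_j/T$.

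Take $x=3$. Since $\kappa\le B$, condition \eqref{eq:large} implies \eqref{eq:condtwo}. Furthermore,
\[
\kappa\lambda_q\lesssim B\mu_q,\qquad\lambda_q+3\kappa/k_q\lesssim\mu_q+\Gamma_q .
\]
For $q=2$ this follows from $k_2\ge\max\{1,n/\kappa^2\}$. For $q=\infty$ it holds because $z(3+\log(n/z))$ increases on $[1,n]$ and $\log n\le\mu_\infty+B$. By Theorem \ref{thm:two}, with probability at least $1-e^{-3}>0.95$,
\[
\err_q(\check\pi)\lesssim\frac{BM\delta_1}T+\sqrt{\frac{(\mu_q+\Gamma_q)T}{N\delta_1}}+\frac{M\delta_2}T+\sqrt{\frac{B\mu_qT}{N\delta_2}}\lesssim\cR_q .
\]
Finally, \eqref{eq:large} gives $B\mu_q/N\le B\mu_q/(Lnp\delta_1)\lesssim1$ and
\[
\frac{MB(\mu_q+\Gamma_q)}N=\frac{BM\delta_1}T\cdot\frac{\mu_q+\Gamma_q}{Lnp\delta_1}\lesssim1 ,
\]
so $\cR_q\lesssim1$. \qed

\section{Lower bounds}\label{sec:lower}
We use $k$ leaders and $n-k$ followers, where $1\le k\le n/B$, and $k\ge n/B^2$ if $q=2$. Given $\phi:[0,1]\to[0,1]$ and $\omega\in\{0,1\}^k$, set
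\begin{equation}\label{eq:family}
w^*_{s,i}=\tfrac B2\big(1+\omega_i\phi(s)\big)\quad(i\le k),\qquad w^*_{s,i}=1\quad(i>k).
\end{equation}
All strengths lie in $[1,B]$, and their sum lies in $[n,2n]$. Let $P_\omega$ be the law of the data, and $\pi^\omega$ the normalized strength vector at time $t$.

\paragraph{Smoothness.} A follower beats a leader of strength $w\ge B/2$ with probability $1/(1+w)$. As a function of time, this has Lipschitz constant at most $2\,\mathrm{Lip}(\phi)/B$. For two leaders the constant is at most $\mathrm{Lip}(\phi)/4$, and it is zero if $\omega_i=\omega_j$. So \eqref{eq:family} belongs to $\cW(M,b)$ if
\begin{equation}\label{eq:lip}
\mathrm{Lip}(\phi)\le M,\qquad\text{or if}\qquad\omega\in\{\mathbf0,\mathbf1\}\ \text{ and }\ \mathrm{Lip}(\phi)\le BM/2 .
\end{equation}

\paragraph{Separation.} Let $\psi(z)=\frac{B(1+z)/2}{kB(1+z)/2+n-k}$. Since $n-k\ge n/2$, we have $\psi'\ge B/(16n)$ on $[0,1]$. A leader has $\pi_i^\omega\ge\psi(\phi(t))$ if $\omega_i=1$, and $\pi^\omega_i\le\psi(0)$ if $\omega_i=0$. Also $\norm{\pi^\omega}_\infty\le B/n$ and $\norm{\pi^\omega}_2^2\le(kB^2+n)/n^2$. Hence
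\begin{equation}\label{eq:sep}
\norm{\pi^\omega-\pi^{\omega'}}_q\ge\frac{B\phi(t)}{16n}\norm{\omega-\omega'}_q,\qquad\norm{\pi^\omega}_q\le\frac{2Bk^{1/q}}n .
\end{equation}

\paragraph{Divergence.} Multiplying one of two strengths by $1+z$, with $z\ge0$, changes their winning probability $y$ by at most $zy(1-y)$. The Kullback--Leibler divergence of the new Bernoulli law from the old one is at most the $\chi^2$ divergence, hence at most $z^2y(1-y)$. Under $P_{\mathbf0}$, $y(1-y)$ is at most $2/B$ for a leader and a follower, and equals $1/4$ for two leaders. As $k\le n/B$,
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_\omega\|P_{\mathbf0})\le\frac{3npL}B\norm\omega_1\sum_{s\in\cT}\phi(s)^2 .
\end{equation}

\paragraph{Two families.} We choose $k$, a set $\Omega\subset\{0,1\}^k$ and a number $\Xi$ in one of two ways.
\begin{itemize}
\item \emph{Joint motion.} Take $\Xi=\Gamma_q$ and $\Omega=\{\mathbf0,\mathbf1\}$, with $k=\lceil n/B^2\rceil$ if $q=2$ and $k=1$ if $q=\infty$.
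\item \emph{Individual motion.} Take $\Xi=B\mu_q$ and $k=\lfloor n/B\rfloor$. If $q=2$, let $\Omega$ be the set in (T6). If $q=\infty$, let $\Omega=\{\mathbf0,\be_1,\dots,\be_k\}$.
\end{itemize}
Since $2\le B\le n$, these values of $k$ meet the constraints above. In every case, distinct points of $\Omega$ are at $\ell_q$ distance at least $k^{1/q}/3$, and $\max_{\omega\in\Omega}\norm\omega_1/B\lesssim\Xi^{-1}\log|\Omega|$. Given an estimator $\widehat\pi$, apply (T5) to the test that selects the $\pi^\omega$ nearest to it. By \eqref{eq:sep} and \eqref{eq:kl}, there is a constant $c_1>0$ such that
\begin{equation}\label{eq:principle}
npL\sum_{s\in\cT}\phi(s)^2\le c_1\Xi\quad\Longrightarrow\quad\max_{\omega\in\Omega}P_\omega\Big(\err_q(\widehat\pi)\ge\frac{\phi(t)}{200}\Big)\ge\frac14 .
\end{equation}
If $\widehat\pi$ only uses the data of a window $W$, the sum may be restricted to $W$.

\subsection{Proof of Theorem \ref{thm:minimax}(b)}
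Let $c\le1/2$ be a small constant. Individual motion with the constant function $\phi=c\min\{1,\sqrt{B\mu_q/N}\}$ satisfies \eqref{eq:lip} and the hypothesis of \eqref{eq:principle}. This gives the first term of $\cR_q$, and settles the case $M=0$.

Let $M>0$. If $\Gamma_q\ge\mu_q$, use joint motion and put $M'=BM$. Otherwise use individual motion and put $M'=M$. In both cases $M'\Xi=MB\max\{\mu_q,\Gamma_q\}$. Define
\[
\tau=\Big(\frac{\Xi}{M'^2N}\Big)^{1/3},\qquad a=c\min\{1,M'\tau\},\qquad\phi(s)=a\big(1-|s-t|/\tau\big)_+ .
\]
Then $\mathrm{Lip}(\phi)\le cM'$, so \eqref{eq:lip} holds. In both cases $\tau T\ge\delta_1\ge1$, so $\phi$ is nonzero at no more than $3\tau T$ grid points. Therefore $npL\sum_s\phi(s)^2\le3Na^2\tau\le3c^2\Xi$, and \eqref{eq:principle} applies. Since $M'\tau=(M'\Xi/N)^{1/3}$, this gives the second term of $\cR_q$. Using the construction that belongs to the larger term completes the proof. \qed

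\subsection{Proof of Proposition \ref{prop:single}}
For the variance term, apply \eqref{eq:principle} with the sum restricted to $W$, individual motion, and the constant function $\phi=c\min\{1,\sqrt{B\mu_q/(Ld_W)}\}$.

For the bias term, take $k$ as for joint motion, $\omega=\mathbf1$ and $a=\min\{1,BM|W|/(4T)\}$. Define
\[
\phi_1(s)=a\Big(1-2\,\mathrm{dist}\Big(\frac{(s-t)T}{|W|},\mathbb Z\Big)\Big),\qquad\phi_2(s)=\phi_1\Big(s+\frac{\lfloor|W|/2\rfloor}T\Big).
\]
Both functions satisfy \eqref{eq:lip}. They have period $|W|/T$, so their values on $W$ agree up to a cyclic permutation. As $p$ is constant, the pooled data have the same law under the two trajectories. But $\phi_1(t)=a$ and $\phi_2(t)\le a/3$. By the bound on $\psi'$, the two targets are at $\ell_q$ distance at least $aBk^{1/q}/(24n)$. In view of the norm bound in \eqref{eq:sep}, under one of the trajectories $\err_q(\widehat\pi)\ge a/96$ with probability at least $1/2$.

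The last inequality of the proposition is $X+Y\ge(XY^2)^{1/3}$ for $X,Y\ge0$. \qed

\section{Discussion}\label{sec:disc}
\subsection{Related work}
\paragraph{Comparison to Karl\'e and Tyagi \cite{KT}.} The model, the losses and the estimator $\widehat\pi^{\rm DRC}_W$ are theirs. Our results confirm their exponent $T^{-1/3}$, and replace the dependence on $n$ and $b$ in \eqref{eq:old} by the optimal one. They also give an $\ell_2$ bound for deterministic graph sequences, a setting that we do not treat.

\paragraph{Comparison to Tian et al.\ \cite{Tian}.} These authors study a kernel version of Rank Centrality with a single bandwidth. They prove $\ell_2$ and $\ell_\infty$ bounds and asymptotic normality, using an expansion through the group inverse. In their rate theorem the strengths are three times differentiable, the number of comparisons of every pair within the bandwidth tends to infinity, and the dynamic range is treated as a constant. The observation that the bias need not grow with $n$ is due to them. Under the weaker Assumption \ref{as}, we cover sparse graphs and unbounded dynamic range, and prove matching lower bounds. The need for a second window is invisible when $b$ is constant.

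\paragraph{Other dynamic models and methods.} Bong et al.\ \cite{Bong} analyze a kernel-smoothed likelihood, with the error measured on log-strengths. Araya et al.\ \cite{AKT} bound a time-averaged error in a linear model with a global smoothness condition. Zanetti \cite{Zan} studies how Elo ratings track evolving skills. Lu et al.\ \cite{LST} recover groups of items in the dynamic BTL model. Our tiers are only a device of the estimator, and no group structure is assumed.

\paragraph{Static results and techniques.} Hendrickx et al.\ \cite{HOS} find the static minimax rate when each edge carries many comparisons. Entrywise bounds for Rank Centrality on semi-random and general graphs appear in \cite{LMS,YM}. The bound of Yang and Ma \cite{YM} is for log-strengths, and reads $b\log^{3/2}n/\sqrt{npL}$ on $\mathcal G(n,p)$. That loss is sensitive to the weakest items, whereas $\err_q$ is not. This is why $\kappa$ can replace $b$ here.

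Several of our tools are borrowed. The leave-one-out argument and the triangular splitting of the noise come from Chen et al.\ \cite{CFMW}. For bounded $b$, a leading term of the form $\zeta$ appears in \cite{GSZ,Tian}. The $\ell_1$ bound in Lemma \ref{lem:inv} is a Doeblin argument of the kind used for independence samplers \cite{MT}. Multiplying block masses by within-block shares, as in Algorithm \ref{alg}, is familiar from aggregation--disaggregation methods for Markov chains \cite{KMS}.

\subsection{Future work}
\begin{enumerate}
\item \emph{Short horizons.} We do not claim that the powers of $B$ in \eqref{eq:large} are optimal, and we have not determined the minimax rate when this condition fails.
\item \emph{Adaptation.} As in \cite{KT}, the optimal windows depend on $M$ and $b$. It remains to choose them from the data.
\item \emph{General schedules.} Lemma \ref{lem:inv} uses the fact that all pairs are equally likely to meet. It is open how the geometry of a fixed schedule interacts with the two time scales.
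\end{enumerate}

\appendix
\section{Technical tools}\label{app:tools}
See \cite{BLM} for (T1)--(T3), \cite{Tropp} for (T4), and \cite[Chapter 2]{Tsy} for (T5) and (T6).
\begin{itemize}
\item[(T1)] \emph{Chernoff bound.} A sum $X$ of independent Bernoulli variables satisfies $\mathbb P(X\le\E X/2)\le e^{-\E X/8}$.
\item[(T2)] \emph{Bernstein moments.} If $\log\E e^{zX}\le z^2V$ for $|z|\le1/a$, then $\norm X_{L^m}\lesssim\sqrt{mV}+ma$ for $m\ge2$.
\item[(T3)] \emph{Gaussian concentration.} For independent standard normal $\xi_i$, $a\in\R^n$ and $m\ge2$, we have $\norm{(\sum_ia_i^2\xi_i^2)^{1/2}}_{L^m}\lesssim\norm a_2+\sqrt m\norm a_\infty$.
\item[(T4)] \emph{Matrix Bernstein.} Let $X_\alpha$ be independent centered $n_1\times n_2$ matrices with $\norm{X_\alpha}_2\le a$. If $\sum\E X_\alpha X_\alpha^\top$ and $\sum\E X_\alpha^\top X_\alpha$ have spectral norm at most $V$, then for $z>0$,
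\[
\mathbb P\Big(\Big\|\sum X_\alpha\Big\|_2\ge z\Big)\le(n_1+n_2)\exp\Big(-\frac{z^2}{2V+2az/3}\Big).
\]
\item[(T5)] \emph{Testing.} Let $\Omega\ni\mathbf0$ be finite with $|\Omega|\ge2$, and let $\mathrm{KL}(P_\omega\|P_{\mathbf0})\le0.1\log|\Omega|$ for all $\omega\in\Omega$. Then every test errs with probability at least $1/4$ under some $P_\omega$. This is Fano's inequality if $|\Omega|\ge3$, and follows from Pinsker's inequality if $|\Omega|=2$.
\item[(T6)] \emph{Varshamov--Gilbert.} For $k\ge1$ there is a set $\Omega\subset\{0,1\}^k$ containing $\mathbf0$, with $|\Omega|\ge2^{k/8}$ and pairwise Hamming distances at least $k/8$. (For $k<8$, take $\{\mathbf0,\mathbf1\}$.)
\end{itemize}

\section{Proofs of results in Section \ref{sec:upper}}\label{app:proofs}
\subsection{Proof of Lemma \ref{lem:inv}}
Let $S=\norm u_2^2/n\le\kappa$. Jensen's inequality with the weights $u_j/n$ gives
\[
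\frac1{\rho_i}=\sum_j\frac{u_j}n\cdot\frac1{u_i+u_j}\ge\frac1{u_i+S},
\]
so $\rho_i\le u_i+S\le2\kappa$. Label the items so that $u_1\ge\dots\ge u_n$. Then $y_{ij}\ge1/2$ for $j\le i$, so $\rho_i\le2n/i$. Thus $\rho_i\le u_i+\min\{S,2n/i\}$. Since
\[
\sum_i\min\{S,2n/i\}^2\le\int_0^\infty\min\{S,2n/z\}^2\,dz=4nS,
\]
we get $\norm\rho_2\le3\norm u_2$.

Now let $v\in H$ and $f=\cL v$. By the definition of $\cL$,
\begin{equation}\label{eq:fix}
\frac{v_i}{\rho_i}=f_i+\frac1n\sum_{j=1}^nv_jy_{ji}.
\end{equation}
As $\sum_jv_j=0$, we may replace $y_{ji}=u_i/(u_i+u_j)$ here by $y_{ji}-u_i/(2\kappa)$, which is nonnegative. Taking absolute values and summing over $i$ gives
\[
\sum_i\frac{|v_i|}{\rho_i}\le\norm f_1+\sum_j|v_j|\Big(\frac1{\rho_j}-\frac1{2\kappa}\Big).
\]
So $\norm v_1\le2\kappa\norm f_1$, and $\cL$ is injective, hence bijective, on $H$. Inserting this bound in \eqref{eq:fix} proves the entrywise estimate. Finally,
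\[
\norm v_2\le2\kappa\norm f_2+3\sqrt{n\kappa}\cdot2\kappa\norm f_2/\sqrt n\le8\kappa^{3/2}\norm f_2 .\tag*{\qedsymbol}
\]

\subsection{Proof of Lemma \ref{lem:bias}}
By \eqref{eq:Delta}, $|(\Delta u)_i|\le2\kappa\beta$ and $\norm{\Delta u}_1\le2\beta n$. Lemma \ref{lem:inv} gives $|h_i|\le6\kappa\beta\rho_i$.

For $s\in W$, let $\Delta_s=\cL[(y^*_{ij}(s)/n)]-\cL$, which also satisfies \eqref{eq:Delta}. Since $(\cL+\Delta_s)u(s)=0$, the vector $f=u(s)-u\in H$ equals $-\Li\Delta_su(s)$. Hence $\norm f_1\le4\kappa\beta n$ and
\[
|f_i|\le\rho_i\big(\beta(u_i+|f_i|+1)+4\kappa\beta\big).
\]
As $\rho_i\beta\le1/2$, this gives $|f_i|\le12\kappa\beta\rho_i\le24\kappa^2\beta$. Next, $f+\Li\Delta_su=-\Li\Delta_sf$. The $i$th entry of this vector is bounded in absolute value by
\[
\rho_i\big(\beta(24\kappa^2\beta+4\kappa\beta)+16\kappa^2\beta^2\big)\le44\kappa^2\beta^2\rho_i .
\]
In the count-weighted case, $\Delta$ is the average of the $\Delta_s$ with the weights $np(s)/d_W$. Averaging the last two bounds over $s$ finishes the proof. \qed

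\subsection{Proof of Lemma \ref{lem:noise}}
Let $F_{ij}=-F_{ji}$ be the centered version of $u_i\widehat Q_{ij}-u_j\widehat Q_{ji}$. These variables are independent over the pairs $i<j$, and
\[
r_i=\sum_{j\ne i}F_{ij},\qquad r=\sum_{i<j}F_{ij}(\be_i-\be_j),\qquad E^{(i)}u=\sum_{j\ne i}F_{ij}(\be_i-\be_j).
\]

\paragraph{A moment bound.} We claim that for deterministic $|a_{ij}|\le a$ and $2\le m\le4\Lambda$,
\begin{equation}\label{eq:mom}
\Big\|\sum_{i<j}a_{ij}F_{ij}\Big\|_{L^m}\lesssim\sigma\sqrt{m(a^2+V)},\qquad V=\frac1n\sum_{i<j}a_{ij}^2(1+u_i)(1+u_j).
\end{equation}
For $\alpha\in ij$, put $X_\alpha=A_\alpha(Y_\alpha-y_{ij})$. Then $F_{ij}=(u_i+u_j)\sum_{\alpha\in ij}g_\alpha(X_\alpha-\E X_\alpha)$. Let $\mu=\E Y_\alpha-y_{ij}$ and $\nu=\operatorname{Var}Y_\alpha$. We have $|\mu|\le\beta$ and $\nu\le\min\{1/4,\,y_{ij}y_{ji}+\beta\}/\ell$.

Suppose that $|z|(\beta+\ell^{-1/2})\le1$. Then $|z|/\ell\le1$, $z^2\nu\le1/4$ and $|z\mu+z^2\nu|\le1$. The inequality $e^w\le1+w+w^2$ for $|w|\le1$, applied to each of the $\ell$ comparisons, gives $\E e^{z(Y_\alpha-y_{ij})}\le e^{z\mu+z^2\nu}$. Applying it once more,
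\[
\log\E e^{z(X_\alpha-\E X_\alpha)}\le p_\alpha\big(e^{z\mu+z^2\nu}-1-z\mu\big)\le2p_\alpha z^2(\nu+\mu^2).
\]
Since $2\kappa\beta\le1$, we also have
\[
(u_i+u_j)^2(\nu+\mu^2)\le\frac{u_iu_j+u_i+u_j}\ell+4\kappa^2\beta^2\le4D\sigma^2(1+u_i)(1+u_j).
\]
By \eqref{eq:weights}, $\sum_{\alpha\in ij}g_\alpha^2p_\alpha\le1/(nD)$. Moreover $|a_{ij}|(u_i+u_j)g_\alpha\le2\kappa a/D$ and $\beta+\ell^{-1/2}\le\sigma\sqrt D$. So the sum in \eqref{eq:mom} has logarithmic moment generating function at most $8z^2\sigma^2V$ for $|z|\le\sqrt D/(2\kappa a\sigma)$. Now (T2) and $\kappa\sqrt{m/D}\le2\kappa\eps\le1$ prove \eqref{eq:mom}.

Below we use $\sum_j(1+u_j)=2n$ repeatedly. We pass from moments to probabilities by Markov's inequality: if $m\ge2x$, then $|X|\le C\norm X_{L^m}$ with probability at least $1-e^{-x}/1000$. Unless stated otherwise, $m=2\lceil x\rceil\le4x$.

\paragraph{Proof of (i).} For $\xi\in\{\pm1\}^n$, \eqref{eq:mom} bounds the $L^m$ norm of $\langle\xi,E^{(i)}u\rangle=\sum_j(\xi_i-\xi_j)F_{ij}$ by $C\sigma\sqrt{m(1+u_i)}$, for any $2\le m\le4\Lambda$. For uniformly random $\xi$ and any $v$, Jensen's inequality gives $\norm v_2^m\le\E_\xi|\langle\xi,v\rangle|^m$. Therefore
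\[
\E\sum_i\norm{E^{(i)}u}_2^m\le(C\sigma\sqrt m)^m\sum_i(1+u_i)^{m/2}\le(C\sigma\sqrt{2\kappa m})^m\,\frac n\kappa .
\]
Take $m=2\lambda_\infty$, for which $(n/\kappa)^{1/m}\le\sqrt e$.

\paragraph{Proof of (ii).} The case $q=\infty$ follows from (i), since $|r_i|\le\norm{E^{(i)}u}_2$ and $\rho_i\le2\kappa$. For $q=2$ we prove a little more. If $I$ is a fixed set on which $1+u_i\le a$, then
\begin{equation}\label{eq:subset}
\big\|\,\norm{\zeta_I}_2\big\|_{L^m}\lesssim\sigma\sqrt a\,\big(\norm\rho_2+\sqrt x\norm\rho_\infty\big)\lesssim\sigma\sqrt{a\lambda_2}\,\norm u_2 .
\end{equation}
The variables $U_i=\rho_i\sum_{j>i}F_{ij}$, $i\in I$, are independent. By \eqref{eq:mom}, their even moments up to order $m$ are at most those of $C\sigma\sqrt a\rho_i\xi_i$, where the $\xi_i$ are independent standard normal variables. Expanding the integer power $(\sum_{i\in I}U_i^2)^{m/2}$, we see that its expectation is at most the corresponding Gaussian one, which (T3) controls. The same argument applies to the sums over $j<i$. This proves \eqref{eq:subset}. Take $I=[n]$ and $a=2\kappa$.

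\paragraph{Proof of (iii).} By \eqref{eq:fix}, $(\Li r)_i-\zeta_i=\rho_i\chi_i$, where $\chi_i=\frac1n\sum_jy_{ji}(\Li r)_j$. By Lemma \ref{lem:inv}, $\norm{\Li(\be_j-\be_{j'})}_1\le4\kappa$. So $\chi_i$ is a linear combination of the $F_{jj'}$, $j<j'$, with coefficients at most $4\kappa/n$ in absolute value. Then \eqref{eq:mom} gives $\norm{\chi_i}_{L^m}\lesssim\sigma\kappa\sqrt{x/n}$. By the triangle inequality in $L^{m/2}$,
\[
\Big\|\Big(\sum_i\rho_i^2\chi_i^2\Big)^{1/2}\Big\|_{L^m}\lesssim\sigma\kappa\sqrt{x/n}\,\norm\rho_2\lesssim\sigma\sqrt{\kappa^3x}.
\]

\paragraph{Proof of (iv).} For a nonempty $I_l$, the coefficient of $F_{ij}$ in $\zeta(I_l)$ is at most $2\kappa$ in absolute value, and it vanishes unless $i$ or $j$ lies in $I_l$. By \eqref{eq:mom} and admissibility, $\norm{\zeta(I_l)}_{L^m}\lesssim\sigma\kappa\sqrt{x2^l|I_l|}$. The squared $\ell_2$ norm of $\Pi\zeta$ outside $I_0$ is $\sum_{l\ge1}\zeta(I_l)^2/|I_l|$, where empty tiers are omitted. The triangle inequality in $L^{m/2}$ gives
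\[
\big\|\,\norm{(\Pi\zeta)_{[n]\setminus I_0}}_2\big\|_{L^m}\lesssim\sigma\kappa\Big(x\sum_{2^l\le4\kappa}2^l\Big)^{1/2}\lesssim\sigma\sqrt{\kappa^3x}=\sigma\sqrt{\kappa x/k_q}\,\norm u_q .
\]
This also controls the $\ell_\infty$ norm outside $I_0$. On $I_0$ we have $1+u_i\le3$. For $q=2$, apply \eqref{eq:subset} with $a=3$. For $q=\infty$, \eqref{eq:mom} with $m=2\Lambda$ gives
\[
\big\|\,\norm{\zeta_{I_0}}_\infty\big\|_{L^m}\le n^{1/m}\max_{i\in I_0}\norm{\zeta_i}_{L^m}\lesssim\sigma\kappa\sqrt\Lambda,
\]
and $\Lambda=\lambda_\infty+\log\kappa\le\lambda_\infty+\kappa x$. \qed

\subsection{Proof of Proposition \ref{prop:exp}}
Let $K=\Delta+E$ and $K^{(i)}=K-E^{(i)}$. Define the leave-one-out vector $u^{(i)}=(\Id+\Li K^{(i)})^{-1}u$, with $u^{(i)}=u$ if the matrix is singular. It is independent of the trials that involve $i$.

\paragraph{Concentration.} We have $E=\sum_\alpha E_\alpha$, where for $\alpha\in ij$ the matrix $E_\alpha$ is the centered version of
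\[
g_\alpha A_\alpha(\be_i-\be_j)\big(Y_\alpha\be_i-(1-Y_\alpha)\be_j\big)^\top .
\]
It is supported on $\{i,j\}^2$, with $\norm{E_\alpha}_2\le3/D$ and $\E\norm{E_\alpha}_F^2\le2g_\alpha^2p_\alpha$. So $\E E_\alpha E_\alpha^\top$ and $\E E_\alpha^\top E_\alpha$ are both at most $2g_\alpha^2p_\alpha(\be_i\be_i^\top+\be_j\be_j^\top)$ in the semidefinite order. The sum of $g_\alpha^2p_\alpha$ over the trials that involve a given item is at most $1/D$. Hence (T4) applies to $E$ and to each $E^{(i)}$, with $a,V\lesssim1/D$.

For a fixed $v$ with $\norm v_\infty\le1$ we have $\norm{E_\alpha v}_2\le\sqrt2\norm{E_\alpha}_2$, so (T4) also applies to the vector $E^{(i)}v$ with $a,V\lesssim1/D$. Conditioning on $u^{(i)}$ and taking a union bound, we find that with probability at least $1-e^{-x}/20$, for all $i$,
\begin{equation}\label{eq:conc}
\norm E_2+\norm{E^{(i)}}_2\lesssim\eps,\qquad\norm{E^{(i)}(u^{(i)}-u)}_2\lesssim\eps\norm{u^{(i)}-u}_\infty .
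\end{equation}
From now on, assume \eqref{eq:conc} and (i)--(iii) of Lemma \ref{lem:noise}.

\paragraph{The $\ell_2$ bound.} By Lemma \ref{lem:inv}, $\Li K$ and $\Li K^{(i)}$ have spectral norm $O(\theta)\le1/2$. If $\widehat u/n$ is stationary for $\widehat Q$, then $\cL(\widehat u-u)=-K\widehat u$ and $\widehat u-u\in H$, so $(\Id+\Li K)\widehat u=u$. This proves uniqueness. The error $f=\widehat u-u$ satisfies
\begin{equation}\label{eq:f}
f=(h-\Li r)-\Li Kf .
\end{equation}
Lemmas \ref{lem:inv}--\ref{lem:noise} and $x/k_q\le\lambda_q$ give $\norm{h-\Li r}_q\lesssim\eta_q\norm u_q$. Consequently
\[
\norm f_2\lesssim\eta_2\norm u_2,\qquad\norm{\Li Kf}_2\lesssim\theta\eta_2\norm u_2 .
\]

\paragraph{The $\ell_\infty$ bound.} Let $\gamma_i=\norm{\widehat u-u^{(i)}}_2$, so that $\norm{u^{(i)}-u}_\infty\le\norm f_\infty+\gamma_i$. We have
\[
\widehat u-u^{(i)}=-(\Id+\Li K)^{-1}\Li E^{(i)}u^{(i)} .
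\]
Lemma \ref{lem:inv}, Lemma \ref{lem:noise}(i) and \eqref{eq:conc} give $\gamma_i\lesssim\kappa^{3/2}\eta_\infty+\theta(\norm f_\infty+\gamma_i)$. As $\theta$ is small, $\gamma_i\lesssim\kappa^{3/2}\eta_\infty+\norm f_\infty$. The $i$th rows of $E$ and $E^{(i)}$ coincide, so
\[
|(Ef)_i|\le\norm{E^{(i)}(u^{(i)}-u)}_2+\norm{E^{(i)}}_2\,\gamma_i\lesssim\eps\norm f_\infty+\theta\eta_\infty .
\]
With \eqref{eq:Delta}, this gives $\norm{Kf}_\infty\lesssim(\beta+\eps)\norm f_\infty+\theta\eta_\infty$. The $\ell_2$ bound and $\eta_2\le2\eta_\infty$ give
\[
\norm{Kf}_1/n\le\norm{Kf}_2/\sqrt n\lesssim(\beta+\eps)\sqrt\kappa\,\eta_\infty .
\]
By the entrywise estimate of Lemma \ref{lem:inv},
\[
\norm{\Li Kf}_\infty\le2\kappa\norm{Kf}_\infty+4\kappa^2\norm{Kf}_1/n\lesssim\theta\norm f_\infty+\theta\kappa\eta_\infty .
\]
Insert this in \eqref{eq:f} and absorb the term $\theta\norm f_\infty$. We obtain $\norm f_\infty\lesssim\eta_\infty\norm u_\infty$, and then $\norm{\Li Kf}_\infty\lesssim\theta\eta_\infty\norm u_\infty$.

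Finally, \eqref{eq:f} is the stated expansion with $R=(\zeta-\Li r)-\Li Kf$. Lemma \ref{lem:noise}(iii) bounds the first part of $R$, and the second part has just been bounded in both norms. \qed

\end{document}
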